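\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{Subsampling scale-free latent-space networks:\\
why one snapshot is enough when $2<\tau<3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Evidence for network geometry often comes from the growth of a statistic with the network size, but most networks are observed only once. We show that smaller snapshots can be cut out of the observed one. We consider sparse latent-space models with Pareto weights of exponent $\tau\in(2,3)$, in which the expected degree of a vertex depends only on its weight. The latent space and the connection function are unknown. Suppose that the connection function is uniformly analytic in the weights, as in the $\mathbb{S}^1$ form of the hyperbolic random graph at temperatures between zero and one. Then a single algorithm, given $\tau$ and a network on $n$ vertices, returns an induced subgraph of any size $m\le n/\mathrm{polylog}(n)$ whose law is within $o(1)$, in total variation, of the same model on $m$ vertices. It can return $(n/m)^{(3-\tau)/2}/\mathrm{polylog}(n)$ asymptotically independent such replicas. Without analyticity this holds up to a vanishing change in the weight law, and a simpler sampler needs no such change for sizes up to a small power of $n$. For $\tau>3$ and $1\ll m\ll n$, no sampler can produce a replica of the non-geometric model with average degree above two.
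\end{abstract}
\maketitle

\section{Introduction}

A latent-space model gives every vertex a weight, which sets its expected degree, and a hidden position, which decides whom it tends to meet~\cite{boguna2021}. With power-law weights, such a model can be sparse, scale-free and clustered at once. The main examples are the $\mathbb{S}^1$ model~\cite{serrano2008}, the asymptotically equivalent hyperbolic random graph~\cite{krioukov2010}, and the geometric inhomogeneous random graph (GIRG)~\cite{bringmann2019}.

Much of our knowledge of these models concerns growth with the number of vertices. Michielan, Litvak and Stegehuis~\cite{michielan2022} detect geometry through the sum $W$ of $1/(d_id_jd_k)$ over all triangles $ijk$, where $d_i$ is the degree of $i$. This sum stays bounded in the inhomogeneous random graph (IRG), and grows linearly in the GIRG. Observing growth takes several snapshots, and they leave open whether these can be obtained by subsampling one network. The question reaches well beyond $W$. Scaling plots and error bars for any statistic call for further networks from the same source. Sampling a network so that it resembles its smaller self is also an old goal in data mining~\cite{leskovec2006}.

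The usual samplers do not achieve this. Uniform vertex sampling changes the degree distribution~\cite{stumpf2005}, and sparsity is known to sit badly with exchangeability and consistency under sampling~\cite{orbanz2017,kartun2018}. Vertex sampling does support inference in graphon and graphex models, in regimes where the average degree diverges~\cite{bhattacharyya2015,lunde2023,veitch2019}. Geometric renormalization produces scaled-down replicas of sparse networks, but it starts from an embedding into a prescribed geometry~\cite{garcia2018}. The work closest to ours is that of Serrano, Krioukov and Bogu\~n\'a~\cite{serrano2008}. They observed that the vertices of high weight span a network of the same type with a larger average degree. This self-similarity is our starting point.

In this paper we ask for a \emph{replica}: a subgraph that no statistical test can tell, asymptotically, from a fresh sample of the model at the smaller size. The sampler sees only the edges, and knows neither the latent space nor the connection function. We work with Pareto weights of exponent $\tau$, and assume that expected degrees depend only on the weights.

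For $2<\tau<3$, we first show that a random subset of the vertices of highest degree is a replica for sizes up to a small power of $n$. Our main result is a second sampler, which reaches all sizes up to $n/\mathrm{polylog}(n)$ when the connection function is uniformly analytic in the weights. For other connection functions it reaches these sizes with a slightly perturbed weight law. The only model parameter used by either sampler is $\tau$, and we give conditions under which an estimate suffices. For $\tau>3$, the IRG with average degree above two has no replicas of diverging sublinear size. To our knowledge, these are the first guarantees in total variation for subsampling a network of bounded average degree and unknown geometry.

\paragraph*{Notation.}
Limits are for $n\to\infty$, and w.h.p.\ means with probability tending to one. The constants $c,C>0$ depend only on the model and may change between occurrences. We write $u\asymp v$ if $cv\le u\le Cv$. The total variation distance between the laws of two random objects is $\dtv$, and $\Poi(u)$ is a Poisson variable with mean $u$. Throughout, $L=\lceil\log n\rceil$.

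\section{Models}

Let $F$ be the Pareto law with density $(\tau-1)h^{-\tau}$ on $[1,\infty)$, where $\tau>2$, and let $\mu$ be its mean. Let $(\mathcal X,\pi)$ be a standard probability space. A \emph{kernel} is a measurable function $f(s,x,x')\in[0,1]$ of $s>0$ and $x,x'\in\mathcal X$, symmetric in $x$ and $x'$. In the random graph $G_n$, the vertices $1,\dots,n$ receive independent weights $h_i\sim F$ and independent positions $x_i\sim\pi$. Given these, the edges appear independently with probabilities
\begin{equation}\label{eq:model}
p_{ij}=f\Big(\frac{h_ih_j}{n},x_i,x_j\Big).
\end{equation}
We write $G_m^{\otimes k}$ for a list of $k$ independent copies of $G_m$. Our standing assumption is the following.

\medskip\noindent\textbf{(A1)} The average $\varphi(s)=\int f(s,x,x')\,\pi(dx')$ does not depend on $x$. It is nondecreasing and continuously differentiable near zero, with $\varphi(0+)=0$ and $\varphi'(0+)=\kappa\in(0,\infty)$.
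\medskip

Thus expected degrees depend only on the weights, and the average degree tends to $\kappa\mu^2$. After a rescaling of the weights, the IRG and the GIRG of Ref.~\cite{michielan2022} have the kernels
\begin{equation}\label{eq:girg}
\min(as,1)\qquad\text{and}\qquad a'\min\big(as\|x-x'\|^{-d},1\big)^{\gamma}.
\end{equation}
Here $a>0$, $0<a'\le1$, $1<\gamma\le\infty$, and positions are uniform on the $d$-dimensional torus with the maximum norm. For the GIRG, $\varphi(s)=a'(\gamma u-u^\gamma)/(\gamma-1)$ when $u=2^das\le 1$, read as $a'u$ if $\gamma=\infty$. So both kernels satisfy (A1). So does the Fermi--Dirac kernel
\begin{equation}\label{eq:fd}
\Big(1+\big(\|x-x'\|^d/(as)\big)^{\gamma}\Big)^{-1},\qquad 1<\gamma<\infty,
\end{equation}
for which $\varphi(s)=u\int_0^{1/u}(1+v^\gamma)^{-1}dv$. For $d=1$ this is the $\mathbb{S}^1$ model at temperature $1/\gamma$. Our strongest conclusion uses one more assumption.

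\medskip\noindent\textbf{(A2)} There are $r,C>0$ such that, for all $s,x,x'$, the map $z\mapsto f(se^z,x,x')$ extends holomorphically to the disc $|z|<r$, with modulus at most $Cf(s,x,x')$.
\medskip

This holds whenever $f=v/(1+v)$ or $f=1-e^{-v}$ with $v=s^\gamma B(x,x')$, for any finite $\gamma>0$ and any function $B\ge0$. Indeed, $\operatorname{Re}e^{\gamma z}\ge1/2$ and $|e^{\gamma z}|\le2$ on a small disc. Hence (A2) covers \eqref{eq:fd}, the soft configuration model, and the kernel of scale-free percolation~\cite{deijfen2013}. It asks for no regularity in the positions. It fails for \eqref{eq:girg}, because of the minimum.

\section{Top-degree sampling}

A uniform sample of $m=o(n)$ vertices has vanishing average degree. To keep the edges we must take heavier vertices. Define
\begin{equation}\label{eq:tK}
t=\sqrt{n/m},\qquad K=nt^{1-\tau}=m\,t^{3-\tau}.
\end{equation}
On average, $K$ vertices have weight above $t$. For these, $u_i=h_i/t$ again has law $F$, and
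\begin{equation}\label{eq:selfsim}
\frac{h_ih_j}{n}=\frac{u_iu_j}{m}.
\end{equation}
So $m$ of them, chosen uniformly, span an exact copy of $G_m$. This is the self-similarity of Ref.~\cite{serrano2008}, followed by a thinning that restores the average degree. By \eqref{eq:tK}, there are vertices to spare when $\tau<3$.

The weights are hidden, and the simplest substitute is the degree. \emph{Top-degree sampling} takes the $\lceil K\rceil$ vertices of highest degree, draws $km$ of them uniformly without replacement, and cuts this list into $k$ groups of size $m$. Its output $\widehat G=(\widehat G_1,\dots,\widehat G_k)$ consists of the subgraphs induced by the groups.

\begin{theorem}\label{thm:top}
Let $2<\tau<3$, assume (A1), and let $1\le k\le t^{3-\tau}/2$. For large $n$, the output of top-degree sampling can be coupled with $G_m^{\otimes k}$ so that the two agree after the removal of a vertex set of expected size at most $Ckm(t^{-1/2}+K^{-1/2})$. In particular,
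\begin{equation}\label{eq:topbound}
\dtv\big(\widehat G,G_m^{\otimes k}\big)\le Ckm\big(t^{-1/2}+K^{-1/2}\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:top}. For every $m=o(n)$, only a vanishing fraction of the vertices is wrong. For $k=1$, the bound \eqref{eq:topbound} tends to zero when $m=o(n^\alpha)$, where $\alpha=\min\{1/5,(3-\tau)/(5-\tau)\}$.

\section{Token sampling}

For nearly linear $m$, an error of order $1/t$, or of any fixed power of $1/t$, per vertex is too large. Selection by degree has two sources of such errors.

The first is dependence. Nearby vertices share neighbors, so their degrees are correlated, and the selected positions need not be independent. We remove this effect by giving each potential neighbor a single token, which it passes to at most one candidate. By Poisson splitting, the candidates receive independent numbers of tokens. A hub cannot act as a donor, since it has too many candidates to serve. But discarding hubs by their degree would bring the dependence back. We therefore find the hubs with tokens as well, using an earlier batch of donors in which somewhat larger weights are tolerated. After $L$ such steps the tolerance exceeds every weight in the network.

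The second source is noise. The Pareto law has a sharp lower edge, which any noisy score blurs. We choose the acceptance probabilities so that the blurred edge has the same first $L$ moments as the sharp one. Under (A2), the resulting graphs are then almost identical in law. Moment matching is a standard way to prove lower bounds in statistics~\cite{wu2016}, and we borrow it to build a sampler. Appendix~\ref{app:rule} constructs the required table $\sigma:\{0,1,\dots\}\to[0,2]$. It depends only on $n$, vanishes below $L^8$, and equals one above $L^8+L^7$.

Put $N=n/(4L)$, $t_j=e^jt$ and $\rho_j=L^{10}/t_j$. \emph{Token sampling} has three stages.

\begin{enumerate}
\item \emph{Scores.} From a random half of the vertices, draw disjoint batches $V_0,\dots,V_L$ of independent $\Poi(N)$ sizes. The first donor set is $U_L=V_L$. For $j=L-1,\dots,0$, call $i\in V_j$ \emph{eligible} if it has at least $t_j/L^3$ neighbors in $U_{j+1}$. Independently, each donor in $U_{j+1}$ passes its one token to any given eligible neighbor with probability $\rho_j$, and keeps it with the remaining probability. Let $Y_i$ be the number of tokens that $i$ receives, and set $U_j=\{i\in V_j:Y_i<L^9\}$.

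\item \emph{Calibration.} Give the tokens received in $V_0$ independent uniform labels in $[0,1]$. Let $Y_i(q)$ count the tokens of $i$ with label at most $q$. Split $V_0$ into $V'$ and $V''$ by fair coins. Among the multiples $q$ of $1/n$ in $[L^{-3/2},L^{-1/2}]$, let $\hat q$ be one for which
\begin{equation*}
\widehat A(q)=\frac2N\sum_{i\in V'}\sigma(Y_i(q))
\end{equation*}
is closest to $t^{1-\tau}$.

\item \emph{Selection.} Accept each $i\in V''$ independently with probability $\sigma(Y_i(\hat q))/2$. Draw $km$ accepted vertices uniformly without replacement, cut the list into $k$ groups of size $m$, and return the induced subgraphs $\widehat G=(\widehat G_1,\dots,\widehat G_k)$.
\end{enumerate}

If a step cannot be carried out, the output is arbitrary. Once $\sigma$ is tabulated, the running time is linear in the size of the network, up to logarithmic factors. The following is our main result, proved in Appendices~\ref{app:scores}--\ref{app:main}.

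\begin{theorem}\label{thm:main}
Let $2<\tau<3$ and assume (A1). Let $m$ and $k$ depend on $n$ in such a way that $t=\sqrt{n/m}$ satisfies
\begin{equation}\label{eq:range}
t^{\tau-2}\ge L^{14},\qquad 1\le k\le t^{3-\tau}/L^3,
\end{equation}
and let $\widehat G$ be the output of token sampling.
\begin{enumerate}
\item[(a)] If (A2) holds, then $\dtv(\widehat G,G_m^{\otimes k})\to0$.
\item[(b)] Without (A2), there is a random law $\widetilde F$ with $\dtv(\widetilde F,F)\le CL^{-1/2}$ such that $\dtv(\widehat G,\widetilde G)\to0$. Here, given $\widetilde F$, the list $\widetilde G$ consists of $k$ independent copies of $G_m$ with $F$ replaced by $\widetilde F$.
\end{enumerate}
\end{theorem}

For one replica, \eqref{eq:range} allows every $m\le n/L^{C_\tau}$, where $C_\tau=\max\{28/(\tau-2),6/(3-\tau)\}$. Part (a) applies to the kernel \eqref{eq:fd} in any dimension. Part (b) applies to the kernels \eqref{eq:girg}, including zero temperature. There the positions and the connection rule are reproduced, and only the weight law moves.

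The exponent need not be supplied. Run the first stage on the other half of the vertices with $t=e^{\sqrt L}$, and use its scores to compute
\begin{equation}\label{eq:tauhat}
\hat\tau=1+L^8\,\frac{\#\{i\in V_0:Y_i=L^8\}}{\#\{i\in V_0:Y_i\ge L^8\}}.
\end{equation}

\begin{theorem}\label{thm:tau}
Let $2<\tau<3$ and assume (A1). Suppose that $\varphi(s)=\kappa s(1+O(s^\beta))$ as $s\to0$, where $0<\beta\le1/2$, and fix $\varepsilon>0$. Then $|\hat\tau-\tau|\le n^{-\beta+o(1)}$ w.h.p. If the samplers use $\hat\tau$ in place of $\tau$, then Theorem~\ref{thm:main} remains true provided also $km\le n^{2\beta-\varepsilon}$, and \eqref{eq:topbound} holds with an extra term $o(1)$ provided also $km\le n^{\beta-\varepsilon}$.
\end{theorem}

The proof is in Appendix~\ref{app:tau}. For \eqref{eq:fd} we may take $\beta=\min(\gamma-1,1/2)$. So for $3/2\le\gamma<\infty$, replicas of every size up to $n^{1-\varepsilon}$ are obtained from the edges alone.

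\section{Finite degree variance}

For $\tau>3$ we have $K<m$, and both samplers run out of vertices. In the IRG this is not a weakness of the method. As Appendix~\ref{app:impossible} shows, all subgraphs of the required size are too sparse.

\begin{theorem}\label{thm:no}
Let $\tau>3$ and assume (A1). Suppose that $f(s,x,x')\le Cs$, as in the IRG and the soft configuration model, and that the average degree $\kappa\mu^2$ exceeds two. Let $m\to\infty$ with $m=o(n)$. Then $\dtv(\widehat G,G_m)\to1$ for every random $m$-vertex subgraph $\widehat G$ of $G_n$. The subgraph need not be induced, and it may be chosen with knowledge of the model and of all latent variables.
\end{theorem}

Hence $\tau=3$ is the threshold for the existence of a sampler that works across our class of models.

\section{Inference from one snapshot}

Whenever the total variation distance above tends to zero, every property that $G_m$ has w.h.p.\ passes to its replica. Running the sampler for a few values of $m$ thus gives the series of snapshots asked for in Ref.~\cite{michielan2022}. Note that the typical vertices of a replica are hubs of the original network. Triangles that $W$ discounts at size $n$ are the ones that it rewards at size $m$.

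Replicas also give error bars, by the subsampling method of Politis and Romano~\cite{politis1994}. The statistic need not be smooth or local.

\begin{corollary}\label{cor:ci}
Let $Z$ be a real-valued graph statistic. Suppose that $k\to\infty$ and $\dtv(\widehat G,G_m^{\otimes k})\to0$, as Theorems~\ref{thm:top} and~\ref{thm:main}(a) ensure in their ranges. Then
\begin{equation*}
\sup_u\Big|\frac1k\sum_{i=1}^k\one\{Z(\widehat G_i)\le u\}-\P(Z(G_m)\le u)\Big|\to0\quad\text{in probability.}
\end{equation*}
Suppose further that $b_n(Z(G_n)-\theta)$ converges in law, with a continuous and strictly increasing limiting distribution function, where $b_n>0$, $m\to\infty$ and $b_m/b_n\to0$. For $0<p<1$, let $\xi_p$ be the empirical $p$-quantile of the numbers $b_m(Z(\widehat G_i)-Z(G_n))$. Then $\P\big(b_n(Z(G_n)-\theta)\le\xi_p\big)\to p$.
\end{corollary}

\begin{proof}
For exact independent copies, the first claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality, and it transfers by total variation. Since $b_m(Z(G_n)-\theta)\to0$ in probability, $\xi_p$ converges in probability to the $p$-quantile of the limit law. Slutsky's lemma gives the second claim.
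\end{proof}

Finally, any geometry that leaves a trace at some size can be seen in one large snapshot. For GIRGs with arbitrarily weak geometry, detectability was found by subgraph counts in Ref.~\cite{michielan2025}.

\begin{corollary}\label{cor:detect}
Fix $2<\tau<3$, and let $G_n$ and $G_n'$ be two models satisfying (A1). Either they have the same law for every $n$, or $\dtv(G_n,G_n')\to1$. If $G_n$ has kernel $f$ and $G_n'$ has the non-geometric kernel $\varphi$, then the second alternative holds unless $f=\varphi$ almost everywhere.
\end{corollary}

\begin{proof}
Suppose that the laws differ at a size $m$. Apply Theorem~\ref{thm:top} with this $m$ and with $k\to\infty$ slowly. By the law of large numbers, the empirical law of the replicas separates the models.

For the last claim, let $T_f$ be the integral operator on $L^2(F\otimes\pi)$ with kernel $f(hh'/m,x,x')$. A given four-cycle is present in $G_m$ with probability $\operatorname{tr}T_f^4$. By (A1), $T_\varphi T_{f-\varphi}=T_{f-\varphi}T_\varphi=0$, so $\operatorname{tr}T_f^4=\operatorname{tr}T_\varphi^4+\operatorname{tr}T_{f-\varphi}^4$. The last term is positive for large $m$, unless $f=\varphi$ almost everywhere.
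\end{proof}

\section{Conclusion and discussion}

We have studied latent-space networks with Pareto weights, in which the weights determine the expected degrees. For $2<\tau<3$, one network contains many asymptotically independent replicas of smaller size, and these can be found without learning the geometry. For uniformly analytic kernels, a replica can be as large as the network up to a polylogarithmic factor. For $\tau>3$, replicas can fail to exist.

The powers of $\log n$ in Theorem~\ref{thm:main} are large and have not been optimized. That theorem describes what is possible asymptotically. Top-degree sampling is the natural choice at realistic sizes, although we have not tested it on data.

Several questions remain. We do not know whether Theorem~\ref{thm:main}(a) has an analog for the GIRG kernel in \eqref{eq:girg}, or what happens at $\tau=3$. Theorem~\ref{thm:no} does not exclude samplers designed for particular geometric models with $\tau>3$. Our proofs also use the exact Pareto law and the fact that positions do not affect expected degrees. Without these, a sampler would have to learn the distribution of the small weights and the local density of the latent space.

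\appendix

\section{Error of top-degree sampling}\label{app:top}

All estimates in the appendices are for large $n$. By (A1), $\varphi(s)\le Cs$ for all $s$, and $\varphi'\ge\kappa/2$ on some interval $(0,s_0]$. For a measurable $g:[1,\infty)\to[0,1]$ with $g\ge1/2$ on $[1,2]$, put
\begin{equation*}
D_g(h)=n\int\varphi(hw/n)\,g(w)\,F(dw),\qquad D_g(0)=0.
\end{equation*}
This function is nondecreasing. It is continuous, because $\varphi$ is monotone and $F$ has a density. Using $\mu<\infty$ for the first bound and $w\in[1,2]$ for the second, we get, uniformly in $g$,
\begin{equation}\label{eq:D}
D_g(h)\le Ch,\qquad D_g(h')-D_g(h)\ge c(h'-h)\qquad(0\le h\le h'\le s_0n/2).
\end{equation}

We now prove Theorem~\ref{thm:top}. Given $h_i=h$, the degree $d_i$ is binomial with mean $\bar d(h)=(1-1/n)D_1(h)$, by (A1). Let
\begin{equation*}
\mathcal A=\{i:h_i>t\},\qquad \mathcal B=\{i:d_i>\bar d(t)\},
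\end{equation*}
and let $\mathcal T$ be the set of the $\lceil K\rceil$ vertices of highest degree. By \eqref{eq:D} and Bernstein's inequality, a vertex of weight $h\le2t$ lies in the symmetric difference $\mathcal A\triangle\mathcal B$ with probability at most $e^{-c(h-t)^2/t}$. By monotonicity, this probability is at most $e^{-ct}$ for $h>2t$. The density of $F$ is at most $Ct^{-\tau}$ on $[t/2,2t]$, so
\begin{equation*}
\E|\mathcal A\triangle\mathcal B|\le Cn\big(t^{-\tau}\sqrt t+e^{-ct}\big)\le CKt^{-1/2}.
\end{equation*}
One of $\mathcal B$ and $\mathcal T$ contains the other. Hence
\begin{equation}\label{eq:symdiff}
|\mathcal A\triangle\mathcal T|\le2|\mathcal A\triangle\mathcal B|+\big||\mathcal A|-|\mathcal T|\big|.
\end{equation}
Since $|\mathcal A|$ is binomial with mean $K$, we obtain $\E|\mathcal A\triangle\mathcal T|\le CK(t^{-1/2}+K^{-1/2})$.

Suppose that $|\mathcal A|\ge km$. Call the smaller of $\mathcal A,\mathcal T$ the set $X$ and the other $X'$, and fix an injection $\iota:X\to X'$ that is the identity on $X\cap X'$. Draw a uniform list of $km$ distinct elements of $X'$. Replace its entries outside $\iota(X)$ by uniformly chosen unused elements of $\iota(X)$, and apply $\iota^{-1}$. By symmetry, this gives a uniform list from $X$. The two lists differ only where the first has an entry outside $X$. This has probability at most $|\mathcal A\triangle\mathcal T|/|\mathcal T|$ for each entry.

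Given the set $\mathcal A$, the list from $\mathcal A$ induces exactly $G_m^{\otimes k}$, by \eqref{eq:selfsim}. We remove the entries where the lists differ. On the event $|\mathcal A|<km$ we use an independent copy of $G_m^{\otimes k}$ and remove all entries. Since $km\le K/2$, this event has probability at most $4/K$. The theorem follows.

\section{Independence of the token counts}\label{app:scores}

We use the marking and splitting properties of Poisson processes~\cite{kingman1993}: if the points are classified independently, with probabilities that may depend on the point, then the classes are independent Poisson processes. Put $h^*=Ln^{1/(\tau-1)}=o(n)$.

\begin{lemma}\label{lem:scores}
Let $2<\tau<3$, assume (A1), and let $t\le\sqrt n$ satisfy $t^{\tau-2}\ge L^{14}$. There is a deterministic $g:[1,\infty)\to[0,1]$, with $g\ge1/2$ on $[1,2]$ and $g\le e^{-L^2}$ on $(eLt,\infty)$, for which the following holds with
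\begin{equation*}
\lambda(h)=\frac{L^9}{4t}D_g(h).
\end{equation*}
Consider a Poisson process of points $(h_i,x_i)$ with intensity $N\one\{h\le h^*\}F(dh)\pi(dx)$. Given the points, draw edges by \eqref{eq:model} and marks $Y_i^*\sim\Poi(\lambda(h_i))$, all independently. This process can be coupled with the first stage so that, w.h.p., its points and edges are those of $V_0$, and $Y_i=Y_i^*$ whenever $\max(Y_i,Y_i^*)\ge L^8$.
\end{lemma}

\begin{proof}
Extend the chosen half of the vertices to an infinite independent sequence, with edges given by \eqref{eq:model}, and take the batches to be consecutive segments. They are then independent Poisson processes. W.h.p.\ they fit into the chosen half. W.h.p.\ they contain no weight above $h^*$, as $n(h^*)^{1-\tau}=L^{1-\tau}$. So we may delete all points of weight above $h^*$.

\emph{An ideal process.} We construct sets $U_j^*\subseteq V_j$ for $j=L,\dots,0$. The set $U_j^*$ will depend only on the batches $V_j,\dots,V_L$, the edges between consecutive ones among them, and extra randomness. It will be a Poisson process with intensity $Ng_j(h)F(dh)\pi(dx)$, where $g_j$ is deterministic and
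\begin{equation}\label{eq:gj}
g_j\ge\tfrac12\ \text{ on }[1,2],\qquad g_j\le e^{-L^2}\ \text{ on }(Lt_j,\infty).
\end{equation}
Start with $U_L^*=V_L$ and $g_L=\one_{[1,h^*]}$. This satisfies \eqref{eq:gj}, because $t_L\ge n$.

Suppose that $U_{j+1}^*$ has been built. Call $i\in V_j$ \emph{heavy} if $h_i\ge t_j/L^3$, and condition on the points of $V_j$. For a nonempty set $S$ of heavy vertices, let $M_S$ count the donors in $U_{j+1}^*$ whose set of heavy neighbors is exactly $S$. The $M_S$ are independent Poisson variables, with means $\Lambda_S$, say.

If $|S|\le1/\rho_j$, each of these donors passes its token to any given member of $S$ with probability $\rho_j$, and $Y_{S,i}$ is the number received by $i$. If $|S|>1/\rho_j$, we instead let $Y_{S,i}$, $i\in S$, be fresh independent $\Poi(\rho_j\Lambda_S)$ variables. By splitting, all the $Y_{S,i}$ are independent, with laws $\Poi(\rho_j\Lambda_S)$. For heavy $i$, set $Y_i^*=\sum_{S\ni i}Y_{S,i}$.

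By (A1), the number of neighbors of any $i\in V_j$ in $U_{j+1}^*$ is Poisson with mean $D_{g_{j+1}}(h_i)/(4L)\asymp h_i/L$. For heavy $i$ this mean equals $\sum_{S\ni i}\Lambda_S$. Therefore the $Y_i^*$ are independent Poisson variables with means $\lambda_j(h_i)$, where
\begin{equation*}
\lambda_j(h)=\frac{L^9}{4t_j}D_{g_{j+1}}(h)\asymp\frac{L^9h}{t_j}\qquad(1\le h\le h^*).
\end{equation*}
For the other $i\in V_j$, let $Y_i^*$ be a fresh $\Poi(\lambda_j(h_i))$ variable. Then $U_j^*=\{i:Y_i^*<L^9\}$ is an independent thinning of $V_j$, with $g_j(h)=\P(\Poi(\lambda_j(h))<L^9)\one\{h\le h^*\}$. The Poisson tail bounds give \eqref{eq:gj}.

\emph{Exceptional events.} At level $j$ we exclude four events.
\begin{enumerate}
\item[(i)] For some $S$ with $|S|>1/\rho_j$, either $M_S$ or one of the $Y_{S,i}$ is nonzero. The probability is at most $2\,\E\sum_{|S|>1/\rho_j}|S|M_S$. Averaging over $V_j$, a donor of weight $w\le Lt_{j+1}$ has a Poisson number of heavy neighbors, with mean at most
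\begin{equation*}
\frac{CNw}{n}\int_{t_j/L^3}^\infty h\,F(dh)\le Ct_j(t_j/L^3)^{2-\tau}\le \frac{Ct_j}{L^{11}}.
\end{equation*}
The threshold is $1/\rho_j=t_j/L^{10}\ge L^4$. By \eqref{eq:gj}, the expected number of heavier donors is at most $ne^{-L^2}$. So the probability is at most $Cn^2e^{-L^2}$.
\item[(ii)] A vertex that is not heavy has at least $t_j/L^3$ neighbors in $U_{j+1}^*$. The mean number is at most $Ct_j/L^4$.
\item[(iii)] A vertex of weight at least $t_j/L^{3/2}$ has fewer than $t_j/L^3$ such neighbors. The mean number is at least $ct_j/L^{5/2}$.
\item[(iv)] A vertex of weight below $t_j/L^{3/2}$ has $Y_i^*\ge L^8$. The mean of $Y_i^*$ is at most $CL^{15/2}$.
\end{enumerate}
Since $t_j\ge L^{14}$, each of (ii)--(iv) has probability at most $e^{-L^2}$ per vertex. So w.h.p.\ none of the four events occurs at any level.

\emph{The coupling.} Suppose that $U_{j+1}=U_{j+1}^*$, that every eligible vertex is heavy, and that no donor has more than $1/\rho_j$ heavy neighbors. These conditions are decided before the tokens of level $j$ move. Let each real token follow its ideal counterpart if the recipient is eligible, and stay with its donor otherwise. This gives the real tokens their prescribed law. If the conditions fail, run the real procedure with independent randomness.

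Outside (i)--(iv), eligible vertices have $Y_i=Y_i^*$, and the others have $Y_i=0$ and $Y_i^*<L^8$. Hence $U_j=U_j^*$, and the induction continues. The edges inside $V_0$ are never used. The lemma follows with $g=g_1$.
\end{proof}

\section{The acceptance table}\label{app:rule}

Put $y_0=L^8$, $I=\{y_0,\dots,y_0+L^7\}$ and $J=[y_0-2L^7,y_0+2L^7]$. For a table $\sigma$, write
\begin{equation*}
\bar\sigma(u)=\E\,\sigma(\Poi(u)),\qquad \mathcal E(u)=\bar\sigma(u)-\one\{u>y_0\}.
\end{equation*}

\begin{lemma}\label{lem:rule}
For large $L$ there is a table $\sigma$ with values in $[0,2]$, equal to zero below $I$ and to one above $I$, such that $|\mathcal E|\le e^{-L^2}$ outside $J$ and $\int_J\mathcal E(u)P(u)\,du=0$ for all polynomials $P$ of degree at most $L$.
\end{lemma}

\begin{proof}
Let $X_y$ be a sum of $y$ independent standard exponential variables. Then $\P(\Poi(u)\ge y)=\P(X_y\le u)$, and $u\mapsto\P(\Poi(u)=y)$ is the density of $X_{y+1}$. The moment generating function gives
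\begin{equation}\label{eq:gamma}
\E\exp\big(|X_y-y|/L^4\big)\le C\qquad(1\le y\le2y_0).
\end{equation}
For any table of the stated form, $|\mathcal E(u)|\le2\P(X_{y_0}\le u)$ to the left of $J$, and $|\mathcal E(u)|\le\P(X_{y_0+L^7+1}>u)$ to its right. Both are at most $Ce^{-L^3}$, by \eqref{eq:gamma}.

We look for $\sigma(y)=1+a_y$ on $I$, with $|a_y|\le1$. Define
\begin{equation*}
\ell_y(P)=\E\big[P(X_{y+1})\one\{X_{y+1}\in J\}\big],\qquad
\ell(P)=\int_J\big(\P(X_{y_0}\le u)-\one\{u>y_0\}\big)P(u)\,du.
\end{equation*}
The moment conditions read $\sum_{y\in I}a_y\ell_y(P)=-\ell(P)$. By the Hahn--Banach theorem in $\ell^1(I)$, a solution with $|a_y|\le1$ exists if
\begin{equation}\label{eq:dual}
|\ell(P)|\le\sum_{y\in I}|\ell_y(P)|
\end{equation}
for all real $P$ of degree at most $L$.

Normalize $P$ so that $\max|P|=1$ on $[y_0,y_0+L^7]$. Markov's inequality for polynomials~\cite{borwein1995} states that $\max|P'|\le(2L^2/w)\max|P|$ on any interval of length $w$, for degree at most $L$. Hence $|P^{(i)}|\le(2L^{-5})^i$ on our interval. By Taylor's formula, for $y$ in the interval and all real $v$,
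\begin{equation}\label{eq:taylor}
|P(y+v)-P(y)|\le e^{2|v|/L^5}-1.
\end{equation}
By \eqref{eq:gamma}, \eqref{eq:taylor} and Jensen's inequality, $\ell_y(P)=P(y)+o(1)$, uniformly in $y\in I$ and $P$. The bound on $P'$ shows that $|P|\ge1/2$ on a subinterval of length $L^5/4$. So the right side of \eqref{eq:dual} is at least $cL^5$. The left side is at most $C\int_{\mathbb R}e^{-|v|/L^4+2|v|/L^5}dv\le CL^4$. This proves \eqref{eq:dual}.
\end{proof}

\section{Law of the replicas}\label{app:main}

We prove Theorem~\ref{thm:main}. Note that \eqref{eq:range} gives $K\ge kmL^3$. Since $\sigma$ vanishes below $L^8$, Lemma~\ref{lem:scores} lets us run the last two stages on the ideal process, at a cost of $o(1)$ in total variation. There, for fixed $q$, the $Y_i(q)$ are independent $\Poi(q\lambda(h_i))$ marks.

For $q\in[L^{-3/2},L^{-1/2}]$, define $t_q$ by $q\lambda(t_q)=y_0$. By \eqref{eq:D}, this solution is unique and $t_q\asymp t/(qL)$. Thus $2\le t_q\le h^*/2$ and $t_q^{1-\tau}\ge1/n$. Again by \eqref{eq:D}, $q\lambda(h)\in J$ implies $|h-t_q|\le Ct_q/L$. Hence
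\begin{equation}\label{eq:crude}
\int_1^{h^*}|\mathcal E(q\lambda(h))|\,F(dh)\le Ct_q^{1-\tau}/L,
\end{equation}
where $\mathcal E(q\lambda(h))=\bar\sigma(q\lambda(h))-\one\{h>t_q\}$.

\emph{Step 1: analytic test functions.} Assume (A2). Let $\Psi(h)$ take values in a finite-dimensional complex normed space, with $\|\Psi(h)\|\le1$ for real $h$. Suppose that $z\mapsto\Psi(t_qe^z)$ extends holomorphically to $|z|<r$, with norm at most $C$. We claim that
\begin{equation}\label{eq:fine}
\Big\|\int_1^{h^*}\mathcal E(q\lambda(h))\,\Psi(h)\,F(dh)\Big\|\le n^{-5}.
\end{equation}
The part with $q\lambda(h)\notin J$ contributes at most $e^{-L^2}$. On the rest, substitute $h=t_qe^z$ and $\zeta=\lambda(t_qe^z)/\lambda(t_q)-1$. Since $\lambda$ is an integral of $f$ against a positive measure, (A2) makes $\zeta(z)$ holomorphic and bounded by $C$ on $|z|<r$. Moreover $\zeta(0)=0$, and $\zeta'(0)\ge c$ by \eqref{eq:D}. Cauchy's estimates and the inverse function theorem give a holomorphic inverse $z(\zeta)$, with bounded derivative, on a disc whose radius does not depend on $n$ or $q$. The remaining integral equals
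\begin{equation*}
\int_{-2/L}^{2/L}\mathcal E\big(y_0(1+\zeta)\big)\,\Theta(\zeta)\,d\zeta,\qquad
\Theta(\zeta)=(\tau-1)\,t_q^{1-\tau}e^{(1-\tau)z(\zeta)}\,z'(\zeta)\,\Psi\big(t_qe^{z(\zeta)}\big).
\end{equation*}
The function $\Theta$ is holomorphic and bounded by $C$ on that disc. Its Taylor polynomial of degree $L$ contributes zero, by Lemma~\ref{lem:rule}. The remainder has norm at most $C(C/L)^{L+1}$, whatever the dimension of the space. This is smaller than any fixed power of $1/n$, and \eqref{eq:fine} follows.

\emph{Step 2: calibration.} Put $a_0=t^{1-\tau}=K/n$. Let $\delta=L/\sqrt K$ in case (a), and $\delta=L/\sqrt K+1/L$ in case (b). Then $\delta\le2L^{-1/2}$. The mean of $\widehat A(q)$ is
\begin{equation*}
A(q)=\int_1^{h^*}\bar\sigma(q\lambda(h))\,F(dh).
\end{equation*}
We have $(h^*)^{1-\tau}\le1/n\le\delta a_0$. So \eqref{eq:fine} with $\Psi=1$ in case (a), and \eqref{eq:crude} in case (b), give $|A(q)-t_q^{1-\tau}|\le C\delta(a_0+t_q^{1-\tau})$.

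The sum in $\widehat A(q)$ is compound Poisson, with jumps at most two. By Bernstein's inequality and a union bound, w.h.p.\ $|\widehat A(q)-A(q)|\le C(\sqrt{A(q)L/N}+L/N)$ at all grid points. As $L/N=4a_0L^2/K$, on this event
\begin{equation}\label{eq:Ahat}
|\widehat A(q)-t_q^{1-\tau}|\le C\delta\,(a_0+t_q^{1-\tau})
\end{equation}
at all grid points. The value $q=y_0/\lambda(t)\asymp1/L$ has $t_q=t$, and the nearest grid point has $t_q/t=1+O(L/n)$. Therefore $|\widehat A(\hat q)-a_0|\le C\delta a_0$. Using \eqref{eq:Ahat} at $\hat q$ gives, w.h.p.,
\begin{equation}\label{eq:calib}
|t_{\hat q}/t-1|\le C\delta.
\end{equation}

\emph{Step 3: the selected vertices.} Condition on a value $\hat q=q$ that satisfies \eqref{eq:calib}. The marked process $V''$ and its edges are independent of $\hat q$. So the accepted vertices form a Poisson process with intensity $\frac N4A(q)\,\nu(dh)\pi(dx)$, where
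\begin{equation*}
\nu(dh)=A(q)^{-1}\,\bar\sigma(q\lambda(h))\,\one\{h\le h^*\}\,F(dh).
\end{equation*}
Their expected number is of order $K/L\ge kmL^2$, so w.h.p.\ there are at least $km$ of them. Given that, the selected vertices are independent with law $\nu\otimes\pi$, and their edges follow \eqref{eq:model}.

By \eqref{eq:selfsim}, the $k$ groups are independent copies of $G_m$ with weight law $\widetilde F$, the law of $h/t$ under $\nu$. By \eqref{eq:crude}, \eqref{eq:calib} and $(t/h^*)^{\tau-1}\le1/K$, we have $\dtv(\widetilde F,F)\le CL^{-1/2}$. Setting $\widetilde F=F$ when \eqref{eq:calib} fails, we obtain part (b). From now on we assume (A2).

\emph{Step 4: sharpening the edge.} Let $\nu'$ be $F$ conditioned on $(t_q,h^*]$. We replace $\nu$ by $\nu'$ for one vertex at a time. Consider a vertex $i$ in a group whose other weights have law $\nu$ or $\nu'$. Both laws are at most $Ct^{\tau-1}F$, so both have mean at most $t+Ct^{\tau-1}\int_t^\infty h\,F(dh)\le Ct$.

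Let $\Psi(h)$ be the law of the graph on this group given $h_i=h$, viewed as a vector with the $\ell^1$ norm. Write $p_j(z)=f(t_qe^zh_j/n,x_i,x_j)$. By (A2), $\Psi(t_qe^z)$ extends holomorphically to $|z|<r$. Summing over all graphs gives
\begin{equation*}
\|\Psi(t_qe^z)\|\le\E\prod_{j\ne i}\big(|p_j(z)|+|1-p_j(z)|\big)\le\E\prod_{j\ne i}\big(1+Cp_j(0)\big)\le(1+Ct^2/n)^m\le C.
\end{equation*}
Here we used that the factors are independent given $x_i$, then (A1), and finally $t^2/n=1/m$. Apply \eqref{eq:fine} to $\Psi$ and to the constant function. Since $F((t_q,h^*])\ge1/n$, we get
\begin{equation*}
\Big\|\int\Psi\,d\nu-\int\Psi\,d\nu'\Big\|\le2n^{-4}.
\end{equation*}
The $km\le n$ replacements thus cost $o(1)$ in total. Removing the upper limit $h^*$ from $\nu'$ costs at most $km(t_q/h^*)^{\tau-1}\le Ckm/K=o(1)$.

\emph{Step 5: correcting the scale.} The weights are now $t_qu_i$, with independent $u_i\sim F$. The edge probabilities are $f(e^\Delta u_iu_j/m,x_i,x_j)$, where $e^\Delta=(t_q/t)^2$ and $|\Delta|\le C\delta$. It remains to set $\Delta$ to zero.

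Let $p(z)=f(se^z,x,x')$ for real $z$. By (A2) and Cauchy's estimates, $|p'|,|p''|\le Cp$ everywhere. The function $1-p$ is nonnegative on $\mathbb R$ with bounded second derivative, so Taylor's formula gives $p'^2\le C(1-p)$. Treating $p\le1/2$ and $p>1/2$ separately, we find $p'^2\le Cp^2(1-p)$. So the curve $(\sqrt p,\sqrt{1-p})$ has squared speed at most $Cp$ wherever $0<p<1$. Since $p(z)\le Cp(0)$ for $|z|<r$,
\begin{equation*}
\big(\sqrt{p(\Delta)}-\sqrt{p(0)}\big)^2+\big(\sqrt{1-p(\Delta)}-\sqrt{1-p(0)}\big)^2\le C\Delta^2p(0).
\end{equation*}
This is the squared Hellinger distance for one edge. Given the $u_i$ and $x_i$, the edges are independent, so the squared total variation distance is at most the sum of these terms. By Jensen's inequality, the unconditional distance is at most
\begin{equation}\label{eq:last}
C\delta\big(km^2\,\E\varphi(u_1u_2/m)\big)^{1/2}\le C\delta\sqrt{km}\le CL^{-1/2}.
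\end{equation}
This proves part (a).

\section{Estimating the exponent}\label{app:tau}

We prove Theorem~\ref{thm:tau}. Lemma~\ref{lem:scores} applies with $t=e^{\sqrt L}=n^{o(1)}$. So w.h.p.\ the two counts in \eqref{eq:tauhat} equal Poisson variables with means $NQ_=$ and $NQ_\ge$, where
\begin{equation*}
Q_==\int_1^{h^*}\P(\Poi(\lambda(h))=y_0)\,F(dh),\qquad Q_\ge=\int_1^{h^*}\P(\Poi(\lambda(h))\ge y_0)\,F(dh).
\end{equation*}
Put $b=\frac{\kappa L^9}{4t}\int wg(w)F(dw)\asymp L^9/t$. For $h\le t$ and $w\le eLt$ we have $hw/n\le n^{-1+o(1)}$, and $g(w)\le e^{-L^2}$ for larger $w$. Hence $|\lambda(h)-bh|\le n^{-\beta+o(1)}$ for $h\le t$. For $h>t$, both $\lambda(h)$ and $bh$ are at least $cL^9$, so the corresponding Poisson variables exceed $y_0$ except with probability $e^{-L^2}$.

Replacing $\lambda(h)$ by $bh$ therefore changes each integral by at most $n^{-\beta+o(1)}$. Extending the integrals to $(0,\infty)$, with density $(\tau-1)h^{-\tau}$, changes them by $O(1/n)$. They then become
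\begin{equation*}
(\tau-1)\,b^{\tau-1}\frac{\Gamma(y_0+1-\tau)}{y_0!}\qquad\text{and}\qquad b^{\tau-1}\frac{\Gamma(y_0+1-\tau)}{(y_0-1)!}.
\end{equation*}
Both are $n^{-o(1)}$, and their ratio is $(\tau-1)/y_0$. W.h.p.\ the counts have relative fluctuations at most $n^{-1/2+o(1)}$. This gives $|\hat\tau-\tau|\le n^{-\beta+o(1)}$.

Now let $t=\sqrt{n/m}$ again. The samplers use $\tau$ only through $t^{1-\tau}$, which $\hat\tau$ gives with relative error at most $n^{-\beta+o(1)}$. In token sampling, $\hat\tau$ is independent of the half of the network being sampled. The error adds $n^{-\beta+o(1)}$ to $\delta$ in \eqref{eq:calib}, and the term $C\delta\sqrt{km}$ in \eqref{eq:last} still tends to zero if $km\le n^{2\beta-\varepsilon}$. In top-degree sampling, the error adds $Kn^{-\beta+o(1)}$ to \eqref{eq:symdiff}, and hence $km\,n^{-\beta+o(1)}+o(1)$ to \eqref{eq:topbound}. This is $o(1)$ if $km\le n^{\beta-\varepsilon}$.

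\section{Sparsity of small subgraphs for $\tau>3$}\label{app:impossible}

We prove Theorem~\ref{thm:no}. In $G_m$, w.h.p.\ all weights are $o(\sqrt m)$. By the law of large numbers, the expected number of edges given the weights is then $(\kappa\mu^2/2+o(1))m$ w.h.p. By (A1), the edges are pairwise independent given the weights. So Chebyshev's inequality gives an $\varepsilon\in(0,1/2)$ such that w.h.p.\ $G_m$ has at least $(1+\varepsilon)m$ edges. It suffices to show that w.h.p.\ no $m$ vertices of $G_n$ span that many edges.

Suppose that some $m$ vertices do. Keep exactly $\lceil(1+\varepsilon)m\rceil$ of their edges, and repeatedly delete vertices of degree at most one. This leaves a subgraph of minimum degree at least two, with $v\le m$ vertices and $\ell\le2m$ edges, where $\ell-v\ge\varepsilon m$.

Put $b=(n/m)^{1/(\tau-1)}$, so that $mb^2/n=(m/n)^{(\tau-3)/(\tau-1)}\le1$, and let
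\begin{equation*}
X=\sum_{i=1}^n\log\Big(1+\frac mn\,h_i^2e^{h_i/b}\Big).
\end{equation*}
A summand is at most $e(m/n)h_i^2$ if $h_i\le b$, and at most $3h_i/b$ otherwise. Since $\E h_1^2<\infty$ and $nb^{1-\tau}=m$, we get $\E X\le Cm$. So w.h.p.\ $X\le m\sqrt{\log(n/m)}$.

By counting pairings of half-edges, at most $(2\ell)^\ell/\prod_id_i!$ graphs have given degrees $d_i$ with sum $2\ell$. Given the weights, each is present with probability at most $(C/n)^\ell\prod_ih_i^{d_i}$. We have $\sum_i(d_i-2)=2(\ell-v)$ and $\sum_{d\ge2}h^db^{2-d}/d!\le h^2e^{h/b}$. So the conditional expected number of subgraphs as above is at most
\begin{equation*}
\Big(\frac{C\ell}{n}\Big)^{\ell}b^{2(\ell-v)}\sum_{|S|=v}\prod_{i\in S}h_i^2e^{h_i/b}
\le\Big(\frac{C\ell}{n}\Big)^{\ell}b^{2(\ell-v)}\Big(\frac nm\Big)^ve^X
=\Big(\frac{C\ell}{m}\Big)^{\ell}\Big(\frac{mb^2}{n}\Big)^{\ell-v}e^X.
\end{equation*}
When $X\le m\sqrt{\log(n/m)}$, the sum over $v$ and $\ell$ is at most
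\begin{equation*}
2m^2\exp\Big(Cm+m\sqrt{\log(n/m)}-\varepsilon m\,\frac{\tau-3}{\tau-1}\log(n/m)\Big),
\end{equation*}
which tends to zero because $n/m\to\infty$. This proves the theorem.

\begin{thebibliography}{99}
\bibitem{boguna2021} M. Bogu\~n\'a, I. Bonamassa, M. De Domenico, S. Havlin, D. Krioukov, and M. \'A. Serrano, Network geometry, Nat. Rev. Phys. \textbf{3}, 114 (2021).
\bibitem{serrano2008} M. \'A. Serrano, D. Krioukov, and M. Bogu\~n\'a, Self-similarity of complex networks and hidden metric spaces, Phys. Rev. Lett. \textbf{100}, 078701 (2008).
\bibitem{krioukov2010} D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat, and M. Bogu\~n\'a, Hyperbolic geometry of complex networks, Phys. Rev. E \textbf{82}, 036106 (2010).
\bibitem{bringmann2019} K. Bringmann, R. Keusch, and J. Lengler, Geometric inhomogeneous random graphs, Theor. Comput. Sci. \textbf{760}, 35 (2019).
\bibitem{michielan2022} R. Michielan, N. Litvak, and C. Stegehuis, Detecting hyperbolic geometry in networks: Why triangles are not enough, Phys. Rev. E \textbf{106}, 054303 (2022).
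\bibitem{leskovec2006} J. Leskovec and C. Faloutsos, Sampling from large graphs, in \emph{Proceedings of the 12th ACM SIGKDD Conference} (2006), p.~631.
\bibitem{stumpf2005} M. P. H. Stumpf, C. Wiuf, and R. M. May, Subnets of scale-free networks are not scale-free: Sampling properties of networks, Proc. Natl. Acad. Sci. USA \textbf{102}, 4221 (2005).
\bibitem{orbanz2017} P. Orbanz, Subsampling large graphs and invariance in networks, arXiv:1710.04217 (2017).
\bibitem{kartun2018} A. P. Kartun-Giles, D. Krioukov, J. P. Gleeson, Y. Moreno, and G. Bianconi, Sparse power-law network model for reliable statistical predictions based on sampled data, Entropy \textbf{20}, 257 (2018).
\bibitem{bhattacharyya2015} S. Bhattacharyya and P. J. Bickel, Subsampling bootstrap of count features of networks, Ann. Statist. \textbf{43}, 2384 (2015).
\bibitem{lunde2023} R. Lunde and P. Sarkar, Subsampling sparse graphons under minimal assumptions, Biometrika \textbf{110}, 15 (2023).
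\bibitem{veitch2019} V. Veitch and D. M. Roy, Sampling and estimation for (sparse) exchangeable graphs, Ann. Statist. \textbf{47}, 3274 (2019).
\bibitem{garcia2018} G. Garc\'ia-P\'erez, M. Bogu\~n\'a, and M. \'A. Serrano, Multiscale unfolding of real networks by geometric renormalization, Nat. Phys. \textbf{14}, 583 (2018).
\bibitem{deijfen2013} M. Deijfen, R. van der Hofstad, and G. Hooghiemstra, Scale-free percolation, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{49}, 817 (2013).
\bibitem{wu2016} Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inf. Theory \textbf{62}, 3702 (2016).
\bibitem{politis1994} D. N. Politis and J. P. Romano, Large sample confidence regions based on subsamples under minimal assumptions, Ann. Statist. \textbf{22}, 2031 (1994).
\bibitem{michielan2025} R. Michielan and C. Stegehuis, Optimal network geometry detection for weak geometry, arXiv:2502.08407 (2025).
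\bibitem{kingman1993} J. F. C. Kingman, \emph{Poisson Processes} (Oxford University Press, Oxford, 1993).
\bibitem{borwein1995} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities} (Springer, New York, 1995).
\end{thebibliography}

\end{document}
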